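# NEAR-QUARTIC EXACT PARSING WITH LOOPED TRANSFORMERS: REACHABILITY TREES AND LOGARITHMIC DEPTH

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Looped transformers can parse every context-free language, but the best previous construction repeatedly squares a matrix of side $\Theta(n^2)$. It uses $\mathcal O(n^{2\omega+\varepsilon})$ blank padding and $\mathcal O(\log^2 n)$ loops, where $\omega$ is the matrix-multiplication exponent. We improve both bounds in the same model. For every fixed grammar, a strictly causal averaging-hard-attention transformer computes the exact chart and parsing certificates with $\mathcal O(n^{\omega_3+\varepsilon})$ blank padding and $\mathcal O(\log n)$ loops, initialization included. Here $\omega_3\le\omega+2$ is the exponent of an $n^3\times n$ by $n\times n$ product. With current multiplication bounds, the padding exponent falls from $4.5$ to below $4.084$. The construction keeps one reachability tree per chart item and extends all trees in a constant number of steps per level. It is deterministic and has fixed parameters, constant width, and logarithmic precision.

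## 1 INTRODUCTION

A looped transformer has two resources that can grow with its input: applications of its shared block, and padding positions used as workspace (Merrill & Sabharwal, 2025a). Context-free parsing tests how much of each a recursive task needs. Jerad et al. (2026) recognize every context-free language (CFL) with $\mathcal O(\log n)$ loops and $\mathcal O(n^6)$ padding, using causal and unmasked heads. Anonymous (2026, Theorem 3.3) lowers the padding to $\mathcal O(n^{2\omega+\varepsilon})$ under strictly causal attention and also retains a parse. That construction takes $\mathcal O(\log n)$ loops when address tables are supplied and $\mathcal O(\log^2 n)$ loops when the padding starts blank.

The doubled exponent comes from the parallel parser of Brent & Goldschlager (1983). There are $\Theta(n^2)$ chart items, and a partial derivation with one hole relates two of them. Composing all such derivations is a product of two $n^2\times n^2$ matrices. The extra logarithm has a separate cause: blank positions compute their addresses by bit-serial arithmetic.

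> **RQ1** *Can general parsing in logarithmically many loops avoid the product of two $n^2\times n^2$ matrices?*

It can. Extending all partial derivations by one grammar rule is only an $n^3\times n$ by $n\times n$ product. We show that a constant number of rounds of these extensions, interleaved with jumps in stored trees, replaces a full composition.

> **RQ2** *Do logarithmically many loops suffice when all padding starts blank?*

They do. We express the parser as a program of word operations, indexed reads, and prefix sums. A fixed causal block then executes one step of this program per loop.

**Implications.** The storage saving is algorithmic and also applies to parallel random-access machines (PRAMs). Without fast matrix multiplication, it lowers the exponent from $6$ to $5+\varepsilon$ (Corollary 3.2).

## 2 BACKGROUND AND COMPUTATIONAL MODEL

We use the model of Anonymous (2026, Sections 2 and B.8.1).

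### 2.1 Grammars, charts, and certificates

Fix a possibly ambiguous grammar $G$ with nonterminals $\mathcal N$ and start symbol $S$. It is in strict Chomsky normal form (CNF), so its rules are $A\to BC$ and $A\to a$. The input is $w=w_0\cdots w_{n-1}$ with $n\ge1$. An item $A[i,j)$ is *realizable* if $A$ derives $w_i\cdots w_{j-1}$. The *exact chart* is the set of realizable items.

A *certificate* gives each realizable item a valid rule and, for a binary rule, a split with two realizable children. Replaying these choices produces a parse tree.

### 2.2 Attention model

A strictly causal averaging-hard-attention (AHAT) head at position $u$ averages the values of the positions $v<u$ that maximize $\langle q_u,k_v\rangle$. It returns zero if there is no earlier position.

The shared block is a fixed sequence of residual sublayers of constant width. Each sublayer separately normalizes constantly many rational projections of the residual vector (multi-pre-norm). It then applies an attention head with fixed linear maps or a fixed ReLU network. Computed scalars are rounded to multiples of $\tau=2^{-\mathcal O(\log n)}$. Parameters do not depend on $n$.

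### 2.3 Storage, loop budgets, and exponents

The initial sequence consists of a beginning-of-sequence (BoS) token, the input, and identical blanks. No positional information is supplied. We count all positions and all applications of the block.

Let $\langle x,y,z\rangle$ be the tensor of an $x\times y$ by $y\times z$ product, and define

$$\omega=\inf_{m\ge2}\log_m\operatorname{rank}_{\mathbb Q}\langle m,m,m\rangle,\qquad \omega_3=\inf_{m\ge2}\log_m\operatorname{rank}_{\mathbb Q}\langle m^3,m,m\rangle .$$

Counting outputs and cutting the tall matrix into squares give

$$4\le\omega_3\le\omega+2\le2\omega, \tag{1}$$

and the last inequality is strict unless $\omega=2$. These exponents agree with the usual ones in characteristic zero and are unchanged by permuting the three dimensions (Bürgisser et al., 1997, Chapter 15).

Currently $\omega\le9/4$ (OpenAI, 2026). Vassilevska Williams et al. (2024, Table 1) prove $\omega_3\le4.198809$. A recent preprint of Uznański (2026, Corollary 1.2) bounds the exponent of $\langle n,n^x,n\rangle$ by $1+x+1/(4x)$ for $x\ge1$, so $\omega_3\le49/12$. We use these results only to evaluate our bound numerically.

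## 3 A CAUSAL CONSTRUCTION FOR GENERAL PARSING

**Theorem 3.1** (AHAT construction for general CFLs)**.** *Let $G$ be a fixed grammar in strict CNF and let $\varepsilon>0$. Some strictly causal looped AHAT with fixed parameters and constant width computes the exact chart and a replayable certificate for every realizable item. On inputs of length $n$, it uses $\mathcal O(n^{\omega_3+\varepsilon})$ blank padding, $\mathcal O(\log n)$-bit precision, and $\mathcal O(\log n)$ loops, initialization included. In particular, $\mathcal O(n^{4.084})$ padding suffices.*

Table 1 compares the bounds. We outline the argument here and prove it in Appendices A and B.

Table 1: **Constructions for general CFLs.** The exponent column inserts the best bounds of Section 2.3 and omits $\varepsilon$.

| Construction | Attention | Padding | Exponent | Loops | Initialization |
|---|---|---|---|---|---|
| Jerad et al. (2026) | Mixed | $\mathcal O(n^6)$ | 6 | $\mathcal O(\log n)$ | Blank |
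| Anonymous (2026) | Causal | $\mathcal O(n^{2\omega+\varepsilon})$ | 4.5 | $\mathcal O(\log n)$ | Supplied tables |
| Anonymous (2026) | Causal | $\mathcal O(n^{2\omega+\varepsilon})$ | 4.5 | $\mathcal O(\log^2 n)$ | Blank |
| **Theorem 3.1** | Causal | $\mathcal O(n^{\omega_3+\varepsilon})$ | **4.084** | $\mathcal O(\log n)$ | Blank |

**Reachability by levels.** Draw an edge from a child item to its parent whenever the other child is realizable. The *level* of a span is the scale of the smallest aligned binary interval containing both endpoints. An item is realizable exactly when a lexical item at that interval's midpoint reaches it using only siblings of lower level. We therefore add edges level by level, first left extensions and then right extensions. No path uses two edges of the batch being added (Lemma A.3).

**Grafting in place of squaring.** For each source, we store a tree spanning the vertices it reaches. A new batch leads from this tree to a set of *anchors*, and the source must inherit the union of their trees. Order the anchors and let each vertex be *owned* by the first anchor that reaches it. The vertices owned by an anchor form a subtree containing the root of that anchor's tree. These disjoint subtrees can be attached to the source's tree by one sort (Lemma A.7).

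**Short routes and pooled labels.** To find owners, each anchor sends its label through its own tree. With a small set of jumps at each tree vertex, every destination is a constant number of jumps and ordinary edges away (Lemma A.4). Jumps are table lookups. Ordinary edges are followed for all sources and anchors together by rectangular products.

A vertex that receives too many labels discards them. We then repeat the search with a much smaller anchor set that meets every discarded set. For any destination, the last repetition in which it is still reachable loses no label on the way to it (Lemma A.6).

**Blank initialization and execution.** Each program step has its own bank of positions, which reads the preceding bank. Integers are stored as multiples of a common small scale. At that scale, normalization approximates multiplication and division, and one attention lookup rounds the result to an integer. Every bank recomputes its contents in every loop, so correct values advance by one bank per loop without a clock (Proposition B.2).

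**Corollary 3.2** (Elementary and PRAM versions)**.** *(i) With schoolbook matrix multiplication, Theorem 3.1 holds with $\mathcal O(n^{5+\varepsilon})$ padding. (ii) A deterministic concurrent-read, exclusive-write PRAM computes the exact chart and certificates in $\mathcal O(\log^2 n)$ time with $\mathcal O(n^{\omega_3+\varepsilon})$ processors.*

## 4 RELATED WORK

**Looped transformers and exact computation.** The closest result is Theorem 3.3 of Anonymous (2026). We keep its model, its certificate format, and its final selection of witnesses. We also borrow its ReLU gating and its one-time computation of reciprocal positions. Normalized address keys and one bank per simulated step appear in Merrill & Sabharwal (2025a). Constant-depth integer division by attention appears in Merrill & Sabharwal (2025b).

**Parallel parsing and reachability.** Brent & Goldschlager (1983) use $\mathcal O(n^6)$ processors and observe that fast multiplication reduces this number. Splitting at interval midpoints is classical (Valiant, 1975; Chytil et al., 1991). Parallel reachability and shortest paths in general digraphs are studied by Ullman & Yannakakis (1991), Karczmarz & Sankowski (2021), Kogan & Parter (2026), and the preprint arXiv:2612.47483. A work bound of the form vertices times edges gives $n^5$ on our graph, whatever the depth. Our update accesses edges only through Boolean products and takes a constant number of deterministic steps. We claim no new bound for general digraphs.

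**Trees, sketches, and scans.** Italiano (1986) maintains one reachability tree per source and updates it by grafting pruned trees sequentially. Our routes adapt heavy-path decomposition (Sleator & Tarjan, 1983), and trees are stored as Euler tours (Tarjan & Vishkin, 1985). Labeling vertices by a first-ranked source follows Cohen (1997). Thinning the anchors is related to deterministic witness finding (Alon & Naor, 1996). The sketches combine polynomial superimposed codes (Kautz & Singleton, 1964) with universal hashing (Carter & Wegman, 1979). The intermediate machine is a version of the scan model of Blelloch (1989).

## 5 CONCLUSION

General context-free parsing in logarithmically many loops does not require squaring the context relation. Stored reachability trees reduce the algebraic work to single-rule extensions, and word arithmetic within one block removes the need for supplied tables. Together they give $\mathcal O(n^{\omega_3+\varepsilon})$ blank padding with $\mathcal O(\log n)$ loops.

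## A PARSING CONSTRUCTION: DETAILS AND PROOFS

### A.1 Proof roadmap and interfaces

This appendix builds a parser on an intermediate machine. Section A.2 provides its array operations, Section A.3 reduces parsing to batches of edge insertions, and Sections A.4–A.7 process a batch in constant time. Appendix B implements the machine by attention. Write $[x]=\{0,\dots,x-1\}$. Every vertex is considered to reach itself.

**Scan programs.** Fix integers $m\ge2$ and $\kappa\ge k\ge1$, and a power $b_0\ge4$ of $m$. For input length $n$, let $b$ be the least power of $m$ with $b\ge b_0$ and $b^k>n$. Put $P=b^\kappa$.

A *scan program* is a fixed list of fewer than $b_0$ instructions, run synchronously by processors $p\in[P]$. Each processor has constantly many registers, including a program counter. Registers start at zero, and results are clipped to $[0,P-1]$. With $y,z$ denoting registers, an instruction can:

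1. load a constant, $p$, $n$, $b$, or an integer code for $w_y$ (zero if $y\ge n$);
2. compute $y+z$, $y-z$, $yz$, or $\lfloor y/\max(z,1)\rfloor$;
3. *gather* register $y$ of processor $z$;
4. *scan*, obtaining the sum of register $y$ over processors $p'<p$;
5. jump if a register is zero, or halt.

All reads see the state before the step. Comparisons and data-dependent choices can be made arithmetically, so all our processors follow the same control path.

**Parameters.** Fix a rational identity of rank $r$ for $\langle m^3,m,m\rangle$, with $m$ a power of two and

$$4\le\rho:=\log_m r\le\min(5,\ \omega_3+\varepsilon/2).$$

A power of two is available because we may take a large tensor power of any identity and round its side down. Choose $k$ with $31/k<\varepsilon/2$, and set

$$\kappa=\lceil k\rho\rceil+30,\qquad s=b^k,\qquad d=2k+1,\qquad R=d(d+1).$$

Finally, choose $b_0$ larger than the finitely many constants compared with $b$ below. These depend only on $G$, the identity, and $k$, as may all $\mathcal O(1)$ step counts. Then $s$ is a power of two, and

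$$n<s\le\max(b_0^k,m^kn),\qquad s^\rho b^{30}\le P\le s^{\rho+31/k}. \tag{2}$$

### A.2 Array operations and rectangular products

An array occupies constantly many registers, with one entry per processor. Indices are decoded by division, and reindexing is a gather. Unused slots carry a flag.

**Lemma A.1** (Array operations)**.** *On arrays with at most $P/b^2$ entries, the following take $\mathcal O(1)$ steps: summing entries from $[b]$ along given axes; finding the first nonzero entry along an axis; sorting by keys of constantly many registers; and finding the ranks of an array of queries in a sorted array.*

*Proof.* (i) *Sums.* Make each group contiguous, scan, and subtract the prefix sums at its ends. The total is below $P$, so no clipping occurs. The first nonzero entry is located by counting the zero inclusive prefix sums in its group.

(ii) *Ranks.* Give each query $b$ processors, which probe equally spaced entries of its current search interval. Counting the smaller entries shrinks the interval by a factor $b$. At most $\kappa$ rounds are needed.

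(iii) *Sorting.* Keys have constantly many base-$b$ digits, so it suffices to sort stably by one digit. Form the indicator array indexed by digit value and then by record position, and scan it. The $j$th output record corresponds to the $j$th one in this array. The search in (ii), applied to the prefix sums, finds it. The auxiliary arrays in (ii) and (iii) hold at most $P/b$ bits, so their sums are also exact. □

In particular, we can take ORs, remove duplicates, compact lists, and test membership in constant time. A *rectangular product* will mean a Boolean product of an $s^3\times s$ matrix and an $s\times s$ matrix.

**Lemma A.2** (Batched products)**.** *After $\mathcal O(\log n)$ steps of precomputation, any batch of at most $b^{17}$ rectangular products takes $\mathcal O(1)$ steps.*

*Proof.* (i) *Tables.* Clear denominators in the identity to obtain integer matrices $U_1,U_2,U_3$ and an integer $D\ge1$ with

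$$D\cdot XY=U_3\big((U_1X)\circ(U_2Y)\big).$$

On the right, matrices are read as vectors and $\circ$ is the entrywise product. Write $b=m^e$ and $q=Ds+1$. Precompute $\hat U_i=U_i^{\otimes e}$ modulo $q$. These matrices have sides at most $r^e\le b^5$. Each entry is a product of $e$ fixed constants selected by index digits, so the tables take $\mathcal O(\log n)$ steps.

(ii) *Evaluation.* Split each matrix index into $k$ digits, in base $b^3$ for a long index and base $b$ for a short one. The tensor power of the identity gives

$$D^{ek}XY\equiv\hat U_3^{\otimes k}\big((\hat U_1^{\otimes k}X)\circ(\hat U_2^{\otimes k}Y)\big)\pmod q .$$

Apply each Kronecker power one axis at a time (Yates, 1937). Since $r\ge m^4$, every intermediate array has at most $r^{ek}=s^\rho$ entries. Each new entry is a sum of at most $b^5$ terms, so the whole batch has at most $s^\rho b^{22}$ terms per pass. Reduce each term modulo $q$, sum its $k+1$ base-$b$ digits separately by Lemma A.1, and recombine. All integers stay below $P$.

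For Boolean factors, the entries of the integer product $XY$ lie in $[0,s]$. Since $q>s$ and $\gcd(D,q)=1$, the computed residue is nonzero exactly when the entry is positive. □

### A.3 Levels and the item graph

Let $V=\mathcal N\times[s]\times[s]$, so $2|V|<b^d$. Identify $(A,i,j)$ with $A[i,j)$ when $i<j\le n$. Each rule $A\to BC$ contributes:

- a *left edge* $(C,h,j)\to(A,i,j)$ for every $j$, whenever $B[i,h)$ is realizable;
- a *right edge* $(B,i,h)\to(A,i,j)$ for every $i$, whenever $C[h,j)$ is realizable.

The realizable item in each condition is the edge's *sibling*. The *level* of an item with endpoints $i<j$ is the least $\ell$ such that $\lfloor i/2^\ell\rfloor=\lfloor j/2^\ell\rfloor$. Thus $1\le\ell\le\log_2s$, and bit $\ell-1$ is zero in $i$ and one in $j$.

Let $F_\ell^{\rm L}$ and $F_\ell^{\rm R}$ be the left and right edges with siblings of level $\ell$. Put $E_0=\varnothing$ and $E_\ell=E_{\ell-1}\cup F_\ell^{\rm L}\cup F_\ell^{\rm R}$. We identify an edge set with its adjacency matrix and write $\odot$ for Boolean multiplication.

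Call $F$ *one-way over* $E$ if $V$ has a two-coloring in which edges of $E$ preserve color and every edge of $F$ goes from color zero to color one.

**Lemma A.3** (Level structure)**.**

*(a) Let $A[i,j)$ have level $\ell$, and put $h=2^{\ell-1}\lfloor j/2^{\ell-1}\rfloor$. The item is realizable if and only if $(B,h-1,h)$ reaches it in $E_{\ell-1}$ for some rule $B\to w_{h-1}$.*

*(b) $F_\ell^{\rm L}$ is one-way over $E_{\ell-1}$, and $F_\ell^{\rm R}$ is one-way over $E_{\ell-1}\cup F_\ell^{\rm L}$.*

*(c) Let $E$ be a union of these batches whose siblings are known. For $X\in\{0,1\}^{V\times V}$, computing $X\odot E$ reduces to constantly many rectangular products.*

*Proof.* (a) An edge leaving a realizable item ends at a realizable item, which proves sufficiency. Conversely, take a parse of $A[i,j)$. We have $h-2^{\ell-1}\le i<h\le j<h+2^{\ell-1}$. Follow the parse from the leaf for $w_{h-1}$ to the root. Each left sibling has both endpoints in $[i,h-1]$, and each right sibling has both endpoints in $[h,j]$. All siblings therefore have level below $\ell$.

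(b) Edges of $E_{\ell-1}$ preserve bit $\ell-1$ of both endpoints. An edge of $F_\ell^{\rm L}$ changes that bit of the left endpoint from one to zero and fixes the right endpoint. An edge of $F_\ell^{\rm R}$ changes that bit of the right endpoint from zero to one. Use the complemented left bit as the first coloring and the right bit as the second.

(c) Let $Y_C$ and $Y'_B$ be the $s\times s$ indicator matrices of the permitted right and left siblings. Then

$$(X\odot E)[u,(A,i,j)]=\bigvee_{A\to BC}\bigvee_h\Big(X[u,(B,i,h)]\,Y_C[h,j]\ \vee\ X[u,(C,h,j)]\,Y'_B[i,h]\Big).$$

Fix the rule and the nonterminal of $u$. The first term is a rectangular product whose rows are indexed by the two endpoints of $u$ and by $i$. The second uses $j$ in place of $i$ and the transpose of $Y'_B$. □

### A.4 Tree systems and short routes

A *tree system* for $E$ assigns to each $u\in V$ a tree $T_u\subseteq E$, directed away from $u$, that spans the vertices reachable from $u$. For each pair $(u,c)$, we store whether $c\in T_u$. If so, we also store its depth and its opening and closing times in an Euler tour of $T_u$. The tour lists the entries and exits of a depth-first traversal, numbered consecutively. These times determine subtree sizes and ancestry.

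A *jump system* for a digraph assigns to each pair $(a,c)$ a set $J_a(c)$ of at most $b^3$ vertices reachable from $c$. It must satisfy the following condition. Whenever $a$ reaches $z$, there is a *route* $a=c_0,\dots,c_t=z$ with $t\le R$, in which each move is an edge or has $c_{i+1}\in J_a(c_i)$.

**Lemma A.4** (Routes from trees)**.** *A tree system for $E$ yields a jump system for $E$ in $\mathcal O(1)$ steps.*

*Proof.* (i) *Jump sets.* The *scale* of $c\in T_a$ is the integer $\lambda\in[d]$ for which its subtree size lies in $[b^\lambda,b^{\lambda+1})$. Let $J_a(c)$ consist of the descendants of $c$ that have the same scale and lie exactly $xb^y$ levels deeper, for some $1\le x<b$ and $y\in[d]$. Set $J_a(c)=\varnothing$ if $c\notin T_a$.

At a fixed depth, these descendants have disjoint subtrees of size at least $b^\lambda$, inside a subtree of size less than $b^{\lambda+1}$. There are fewer than $b$ of them. Hence $|J_a(c)|\le db^2\le b^3$.

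(ii) *Routes.* Scales do not increase along the tree path from $a$ to $z$, so the path splits into at most $d$ segments of constant scale. Each segment has length below $b^d$. It is crossed with one jump for each nonzero base-$b$ digit of its length. One edge joins consecutive segments, giving at most $d(d+1)$ moves.

(iii) *Computation.* Sort the stored pairs by root, scale, depth, and opening time. For each $(a,c,x,y)$, the required descendants form a contiguous run, delimited by the opening and closing times of $c$. Two rank queries and a gather retrieve it. □

### A.5 Sketches and deterministic thinning

Regard vertices as labels in $[b^d]$. Let $\pi$ be the least prime with $\pi\ge b^5$. Then $\pi<2b^5$, and parallel trial division finds it in $\mathcal O(1)$ steps. A label $a$ with base-$b$ digits $a_0,\dots,a_{d-1}$ defines the polynomial $f_a(x)=\sum_i a_ix^i$ over $\mathbb F_\pi$. Polynomials of distinct labels agree at fewer than $d$ points.

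We use two kinds of *tests*, each a set of labels:

$$\begin{aligned}
S_\xi&=\{a:(\alpha f_a(x)+\beta)\bmod\pi<b^3\},&&\xi=(x,\alpha,\beta)\in\mathbb F_\pi^3,\\
Z_{x,y,i,c}&=\{a:f_a(x)=y,\ a_i=c\},&&x,y\in\mathbb F_\pi,\ i\in[d],\ c\in[b].
\end{aligned}$$

There are at most $b^{16}$ tests. The *sketch* of a set $\Lambda$ records which tests it meets. The sketch of a union is therefore the OR of the sketches. Call $\Lambda$ *crowded* if it misses $S_\xi$ for at most a $1/(4b)$ fraction of the seeds $\xi$. This property can be read from the sketch.

**Lemma A.5** (Decoding and thinning)**.**

*(a) A set that is not crowded has fewer than $b^4$ elements and can be listed from its sketch.*

*(b) Given a label set $A$ and the sketches of fewer than $b^{d+1}$ crowded subsets of $A$, one can find $A'\subseteq A$ that meets all these subsets and has $|A'|\le|A|/b$.*

*Both tasks use constantly many array operations.*

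*Proof.* (i) *Large sets are crowded.* It suffices to consider $|\Lambda|=b^4$. Choose $\xi$ uniformly. Each label belongs to $S_\xi$ with probability $\mu=b^3/\pi\le b^{-2}$. Conditional on $f_a(x)\ne f_{a'}(x)$, the events for $a$ and $a'$ are independent. Their covariance is therefore at most $\mu d/\pi$. Chebyshev's inequality gives

$$\Pr[\Lambda\cap S_\xi=\varnothing]\le\frac{b^4\mu+b^8\mu d/\pi}{(b^4\mu)^2}=\frac{\pi}{b^7}+\frac d{b^3}\le\frac3{b^2}\le\frac1{4b}.$$

(ii) *Decoding.* The set $\{a\in\Lambda:f_a(x)=y\}$ is a singleton exactly when, for every $i$, precisely one of the tests $Z_{x,y,i,c}$ meets $\Lambda$. Those tests then give the digits of its element. If $|\Lambda|<b^4$, every $a\in\Lambda$ occurs in such a singleton, because its polynomial agrees with those of other elements at fewer than $db^4\le\pi$ points in total. Collect the singletons and remove duplicates.

(iii) *Thinning.* Repeat the following $d+1$ times. Choose the first seed for which $|A\cap S_\xi|\le4|A|/b^2$ and $S_\xi$ misses at most a $1/b$ fraction of the subsets not yet met. By Markov's inequality, each condition fails for at most a quarter of the seeds, so a suitable seed exists. All seeds are checked in parallel from $A$ and the sketches.

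Let $A'$ be the union of the chosen sets $A\cap S_\xi$. Fewer than $b^{d+1}/b^{d+1}=1$ subsets remain unmet, and $|A'|\le4(d+1)|A|/b^2\le|A|/b$. □

### A.6 Computing owners

**Lemma A.6** (Consistent owners)**.** *Let $\Gamma$ be a digraph on at most $2|V|$ vertices with a given jump system. Suppose that $X\mapsto X\odot\Gamma$, for matrices with $|V|$ rows, reduces to constantly many rectangular products. Let a vertex set $A_u$ be given for each $u\in V$.*

*In $\mathcal O(1)$ steps, one can determine all pairs $(u,z)$ such that $z$ is reachable from $A_u$, and assign each such pair an owner $\operatorname{own}_u(z)\in A_u$. For each $u$, there is a total order on $A_u$ in which $\operatorname{own}_u(z)$ is always the first element that reaches $z$.*

*Proof.* We describe one row $u$. All rows run in parallel.

(i) *Procedure.* Put $A^0=A_u$ and run stages $j=0,\dots,d-1$. Stage $j$ starts from $\Lambda_0(c)=\{c\}\cap A^j$. For $0\le t\le R$, the labels *kept* at $c$ are

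$$K_t(c)=\begin{cases}\varnothing&\text{if }\Lambda_t(c)\text{ is crowded},\\ \Lambda_t(c)&\text{otherwise.}\end{cases}$$

For $t<R$, define

$$\Lambda_{t+1}(z)=K_t(z)\ \cup\bigcup_{(c,z)\in\Gamma}K_t(c)\ \cup\ \{a:\exists c,\ a\in K_t(c),\ z\in J_a(c)\}. \tag{3}$$

By induction on $t$, every label in $\Lambda_t(c)$ belongs to $A^j$ and reaches $c$.

The stage produces at most $2(R+1)|V|<b^{d+1}$ crowded sets. Use Lemma A.5(b) to choose $A^{j+1}\subseteq A^j$ meeting all of them. Since $|A^0|<b^d$, we have $A^d=\varnothing$.

For each $z$, take the last stage in which $K_R(z)$ is nonempty, and output its least label. If there is no such stage, report that $z$ is unreachable.

(ii) *Correctness.* An unreachable vertex never receives a label. For a reachable $z$, let $j$ be the largest index such that some element of $A^j$ reaches $z$. All later stages give $K_R(z)=\varnothing$.

During stage $j$, no vertex $c$ that reaches $z$ has a crowded set $\Lambda_t(c)$. Otherwise $A^{j+1}$ would contain a label from that set. This label would reach $c$ and hence $z$, contradicting the choice of $j$.

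Now let $a\in A^j$ reach $z$. Every vertex on its route reaches $z$, so none of them discards labels in stage $j$. By (3), the label $a$ advances one move per round and then remains at $z$. Hence $K_R(z)$ is exactly the set of elements of $A^j$ that reach $z$, and none of them lies in $A^{j+1}$.

Order $A_u$ by decreasing value of $\max\{j:a\in A^j\}$, breaking ties by increasing label. This order does not depend on $z$, and the output is its first element that reaches $z$.

(iii) *Implementation.* Store only the sketches of the sets $\Lambda_t(c)$. Zeroing the crowded sketches gives those of $K_t(c)$, which handles the first term of (3).

For each test $Z$, let $X_Z[u,c]$ indicate that $K_t(c)$ meets $Z$ in row $u$. Then $X_Z\odot\Gamma$ gives the corresponding sketch bit of the second term. All tests together require at most $b^{17}$ rectangular products.

For the third term, list each $K_t(c)$ by Lemma A.5(a) and gather the jump sets of its labels. Create a record $(u,z,Z)$ for each $a\in K_t(c)$, each $z\in J_a(c)$, and each test $Z$ containing $a$. This uses at most

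$$2|V|^2\cdot b^4\cdot b^3\cdot b^{16}\le s^4b^{24}\le P/b^2$$

slots. Sorting and membership queries give the required sketch bits. The arrays for decoding and thinning obey the same bound. There are $d$ stages of $R$ rounds, and both numbers are constant. □

### A.7 Grafting and completion of the parser

**Lemma A.7** (Adding a batch)**.** *Let $(E,F)$ be either pair in Lemma A.3(b), with all siblings known. A tree system for $E$ can be converted into one for $E\cup F$ in $\mathcal O(1)$ steps.*

*Proof.* (i) *Anchors.* Let $A_u$ be the set of heads of $F$-edges leaving $T_u$. Consider the graph on two copies of $V$ in which the edges of $F$ run from the first copy to the second. Its paths have at most one edge, so empty jump sets form a jump system. Apply Lemma A.6 to this graph, with the vertices of $T_u$ in the first copy as the given set. Lemma A.3(c) supplies the products. We obtain $A_u$ and, for each $a\in A_u$, a vertex $\operatorname{par}_u(a)\in T_u$ with an $F$-edge to $a$.

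Because $F$ is one-way, a path in $E\cup F$ contains at most one edge of $F$. The newly reachable vertices are therefore those reachable from $A_u$ in $E$. If $A_u\ne\varnothing$, they have color one while $T_u$ has color zero, so they are disjoint from $T_u$.

(ii) *Owned subtrees.* Apply Lemmas A.4 and A.6 to $E$ and the sets $A_u$. Suppose that $\operatorname{own}_u(z)=a$ and that $c$ is an ancestor of $z$ in $T_a$. Then $a$ reaches $c$. An earlier anchor reaching $c$ would also reach $z$, so $\operatorname{own}_u(c)=a$.

The vertices owned by $a$, if there are any, thus form a subtree of $T_a$ containing its root. Attach this subtree below $\operatorname{par}_u(a)$. The attached subtrees partition the newly reachable vertices, so the result is the required tree for $u$.

(iii) *Representation.* A new vertex $z$ with owner $a$ has depth

$$\operatorname{depth}_u(\operatorname{par}_u(a))+1+\operatorname{depth}_a(z).$$

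Give the event at time $t$ of the old tour of $T_u$ the key $(t,0,0)$. Give an event of $z$ at time $t$ of the tour of $T_a$ the key

$$\big(\operatorname{open}_u(\operatorname{par}_u(a)),\ a+1,\ t\big).$$

Restricting an Euler tour to a subtree containing the root gives a tour of that subtree. Lexicographic order places these restricted tours consecutively, immediately after the opening of their attachment vertex. It is therefore an Euler tour of the new tree. One sort, with $u$ as the leading key, and rank queries give all new times. □

**Proposition A.8** (Scan parser)**.** *A scan program with the parameters of Section A.1 computes the exact chart and certificates in $\mathcal O(\log n)$ steps.*

*Proof.* Precompute the tables of Lemma A.2. Singleton trees form a tree system for $E_0$. For $\ell=1,\dots,\log_2s$, read the realizable items of level $\ell$ from the tree system for $E_{\ell-1}$, using Lemma A.3(a). These items determine $F_\ell^{\rm L}$ and $F_\ell^{\rm R}$. Two applications of Lemma A.7 then give a tree system for $E_\ell$. Each level takes $\mathcal O(1)$ steps and reuses the same registers.

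Once the chart is complete, test all $\mathcal O(s^3)$ combinations of item, rule, and split. Keep the first successful choice for each realizable item. Child spans are strictly shorter, so replay terminates in a parse tree. Finally, every processor gathers the bit of $S[0,n)$. □

## B BLANK INITIALIZATION AND NORMALIZED EXECUTION

### B.1 Integer operations in one block

Place BoS at position $0$ and $w_i$ at position $i+1$. A *token program* is a fixed straight-line program that all blanks execute together once per loop. It acts on integer *cells*, which are zero at nonblank positions. A blank at position $u$ has a cell $\mathsf{pos}=u$. It may use constants, $n$, addition, subtraction, multiplication, $\max(\cdot,0)$, and the following operations:

- $\mathsf{Get}(z,y)$ returns cell $y$ at position $\min(\max(z,1),u-1)$.
- $\mathsf{Sym}(z)$ returns the input-symbol code at that position, or zero for a blank.
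- $\mathsf{Sum}(y)$ returns the sum of cell $y$ over all earlier positions.
- For $x\ge0$ and $y\ge1$,
$$\mathsf{Quot}(x,y)=\mathsf{Get}\big(\lfloor x/y\rfloor+y+n+1,\ \mathsf{pos}\big)-(y+n+1).$$

The last operation equals $\lfloor x/y\rfloor$ whenever its target position is below $u$. Some cells are *persistent*. They start at zero, and each loop ends by overwriting each of them with a value of the form $\mathsf{Quot}(x,1)$. The remaining working cells are scratch.

**Lemma B.1** (Token programs)**.** *Suppose that all positions and all values of a token program are polynomially bounded in $n$. A fixed strictly causal AHAT block executes the program once per loop, from blank padding and at logarithmic precision. A cell with value $z$ is stored within $\sigma/4$ of $z\sigma$, where $\sigma>0$ is a scale stored at every blank.*

*Proof.* Let $H$ be a fixed power of $n+1$ bounding all positions and values, including the intermediate expressions below. The constants $c_0,c_1,c_2$ will not depend on $\sigma$ or $\tau$.

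(i) *Normalization and gating.* Normalizing the mean-zero vector $(v,v,-v,-v)$ provides $\nu(v)=v/\|v\|$. A stored bit $\beta$ is read exactly through $\nu(\beta,1-\beta)$. The embedding supplies a constant one, symbol bits, a BoS bit, a nonblank bit $g$, and a bit $f$ that is initially one everywhere.

If a pointwise output satisfies $|y|\le B$, then

$$\operatorname{ReLU}(y-B\gamma)-\operatorname{ReLU}(-y-B\gamma)$$

equals $y$ when $\gamma=0$ and zero when $\gamma\ge1$. Its first term similarly gates $\max(y,0)$. We gate all pointwise cell writes with $\gamma=g$. We also add $g$ to the denominators used below, so no zero vector is normalized at a nonblank position.

(ii) *Start-up.* A head with zero scores and the BoS bit as its value writes $1/u$ at each position $u\ge1$. A second head, scored by the key's bit $g$, writes $x_0=1/(n+1)$ at each blank. Constantly many sublayers compute

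$$x_{j+1}=1-\nu(x_j,1)_2,\qquad\text{for which}\quad x_j^2/4\le x_{j+1}\le x_j^2/2 .$$

Let $\sigma$ be the stored value of $x_J$, for a constant $J$ chosen below. It is identical at all blanks. With sufficiently fine logarithmic precision, $\sigma$ is within a factor two of its exact value and $\tau\le\sigma^4$. Thus $\sigma$ is inverse-polynomial, and increasing $J$ makes it smaller than any prescribed power of $1/H$.

For $c>0$, define

$$\begin{aligned}\operatorname{Div}(a,c)&=\nu(a,c)_1=a/c+\mathcal O(|a/c|^3),\\ \operatorname{Sq}(a)&=2-2\nu(a,1)_2=a^2+\mathcal O(a^4).\end{aligned} \tag{4}$$

The values $\operatorname{Div}(\sigma,1/u)$ and $\operatorname{Div}(\sigma,x_0)$ represent $u$ and $n+1$.

Gate these pointwise start-up writes with $\gamma=g+1-f$. After them, erase $f$ and the BoS bit by subtracting their exact readouts. In all later loops, the start-up sublayers write zero.

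(iii) *Arithmetic.* A cell is read through $\operatorname{Div}(z\sigma,1)$. This gives linear combinations and $\max(\cdot,0)$. For a product, first write

$$\tfrac14\big(\operatorname{Sq}(x\sigma+y\sigma)-\operatorname{Sq}(x\sigma-y\sigma)\big)=xy\sigma^2+\mathcal O(H^4\sigma^4)$$

to an auxiliary coordinate, and then apply $\operatorname{Div}(\cdot,\sigma)$. For real division by $y\ge1$, form $x\sigma^2$ in the same way and apply $\operatorname{Div}(\cdot,y\sigma)$. For $\mathsf{Sum}$, average the cell readouts with a zero-score head and multiply by $u$. That head writes zero at nonblank positions, because they see only zero cells.

To erase a coordinate holding $a$, subtract $\operatorname{Div}(a,1)$. The residue is $\mathcal O(|a|^3+\tau)$, regardless of how $a$ was produced.

Measure errors in units of $\sigma$ for cells and $\sigma^2$ for auxiliary coordinates. By (4) and $\tau\le\sigma^4$, start-up errors and erasure residues are at most $H^{c_0}\sigma^2$. Each arithmetic operation maps operand error $e\le1/2$ to error at most $H^{c_0}(e+\sigma^2)$, for a suitable $c_0$.

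(iv) *Lookups.* Position $v\ge1$ has key $\nu(1,1/v)=\nu(v,1)$, and BoS has key $(1,0)$. Clip a real target $z$ to $[1,u-1]$ and use the query $\nu(z\sigma+g,\sigma)$. At a nonblank position this query is $(1,0)$, so the head selects BoS and writes zero.

At a blank, the score decreases with the angle between the key and $(z,1)$. Put $r_v=\sqrt{v^2+1}$. The keys of $v$ and $v+1$ tie at

$$z=v+\frac{r_v}{r_v+r_{v+1}}\in\Big(v+\frac12-\frac1{4v},\ v+\frac12\Big).$$

Consequently, if $v<u$ and

$$|z-v|\le\frac12-\frac1{2v}, \tag{5}$$

then $z$ lies at least $1/(4v)$ inside the range in which $v$ wins. Adjacent keys are $\Omega(v^{-2})$ apart, and the query makes an angle $\Omega(v^{-3})$ with each adjacent bisector. Position $v$ therefore wins by a score gap $\Omega(H^{-5})$.

Integer targets satisfy (5), which implements $\mathsf{Get}$. For $\mathsf{Sym}$, retrieve the exact symbol bits $\beta_a$, write $\sum_a\operatorname{code}(a)\operatorname{ReLU}(\sigma-1+\beta_a)$, and erase the retrieved bits exactly.

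For $\mathsf{Quot}(x,y)$, use

$$z=\frac{2x+1-y}{2y}+y+n+1,\qquad v=\lfloor x/y\rfloor+y+n+1 .$$

Then $|z-v|\le\frac12-\frac1{2y}$ and $v\ge y$, so (5) holds. Clipping preserves (5) if $v<u$ and gives the target $u-1$ otherwise.

(v) *Error induction.* Once its lookup is correct, $\mathsf{Quot}(x,1)$ is computed entirely from start-up values. Its error does not depend on the error in $x$. After a persistent cell is erased and rewritten, its error is therefore at most $\eta=H^{c_1}\sigma^2$ for a fixed $c_1$. Erase all scratch coordinates at the end of each loop.

Suppose a loop starts with persistent errors at most $\eta$. The program has constant length, so all errors within the loop are at most $H^{c_2}\eta$, provided the preceding lookups were correct. Choose $J$ so that this bound is a sufficiently small multiple of $H^{-5}$. Part (iv) then makes the lookups correct one after another, and the loop again ends with persistent errors at most $\eta$. This holds for any number of loops. All stored scalars are bounded by a constant, and $\log(1/\tau)=\mathcal O(\log n)$. □

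### B.2 Causal banks and completion of the theorem

**Proposition B.2** (Scan programs from blank padding)**.** *Suppose a scan program halts within $T=\mathcal O(\log n)$ steps. A fixed strictly causal looped AHAT simulates it from blank padding with $(T+5)P$ positions, $T+\mathcal O(\log n)$ loops, and logarithmic precision. The last $P$ positions hold the final registers.*

*Proof.* We give a token program with one persistent cell per register and one further persistent cell $\beta$ for the radix. Comparisons and conditional choices are expressed by products and $\max(\cdot,0)$. Arguments of $\mathsf{Quot}$ are first raised to at least zero and one, respectively.

(i) *Radix and bounded values.* In each loop, put $b'=\max(\beta,b_0)$. Propose $mb'$ as the next value of $\beta$ if $(b')^k\le n$, and propose $b'$ otherwise. The rest of the loop uses $b'$ and $(b')^\kappa$ in place of $b$ and $P$, including when it clips register values.

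At every blank, $-n-2\le\mathsf{Quot}(x,1)\le x$. Hence $b'\le\max(b_0,mn)$ always holds. All persistent cells, and therefore all scratch values, are polynomially bounded even when they are incorrect. Lemma B.1 applies.

Since $n+1\le P$, a position $u\ge4P$ evaluates $\mathsf{Quot}(x,y)$ as $\lfloor x/y\rfloor$ for all $x,y\le P$. After $\mathcal O(\log n)$ loops, every such position permanently has $b'=b$. It also evaluates $\mathsf{Quot}(u,P)$ correctly, because $u/P+2P<u$.

(ii) *One step per bank.* Write $u=(t+4)P+p$ with $p\in[P]$. This position represents processor $p$ after $t$ steps. If $t=0$, it sets its registers to zero. Otherwise it reads the old registers from position $u-P$ and evaluates every instruction of the fixed scan program:

- Local arithmetic uses token operations, and input symbol $y$ is $\mathsf{Sym}(\min(y,n)+1)$.
- A gather from processor $z$ is $\mathsf{Get}(u-P-p+z,\ y)$.
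- For a scan of $y$, every blank first computes $y^+=\mathsf{Sum}(y)$. The result is
$$\mathsf{Get}(u-P,\ y^+)-\mathsf{Get}(u-P-p,\ y^+).$$
Contributions from positions before bank $t-1$ cancel.

The old program counter selects which result to use and determines the next counter. The new values are clipped, passed through $\mathsf{Quot}(\cdot,1)$, and stored after all reads of the loop.

(iii) *Convergence.* Once the radix has settled, bank zero is correct. If bank $t-1$ is correct at the start of a loop, bank $t$ is correct at its end. Positions below $4P$ affect these results only through their fixed keys, symbols, and $\mathsf{pos}$ cells. By induction, bank $T$ is correct after $T+\mathcal O(\log n)$ loops and remains so. □

**Completion of Theorem 3.1.** Apply Proposition B.2 to the parser of Proposition A.8. The loop count is $\mathcal O(\log n)$. By (2), the number of positions is

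$$\mathcal O(P\log n)=\mathcal O\big(n^{\rho+31/k}\log n\big)=\mathcal O(n^{\omega_3+\varepsilon}),$$

because $\rho+31/k<\omega_3+\varepsilon$. The last bank holds the chart, rules, and splits, each recoverable by rounding in units of $\sigma$. If $x$ is the membership cell of the last position, the linear readout $2x\sigma-\sigma$ is positive exactly on accepted inputs. The numerical bound follows from $49/12<4.084$. □

**Proof of Corollary 3.2.** For (i), use the schoolbook identity with $m=2$ and $r=32$. Then $\rho=5$, and the inequality $\rho\le\omega_3+\varepsilon/2$ was used only in the final count. For (ii), simulate the scan parser directly on $P$ processors. Gathers are concurrent reads, and each of the $\mathcal O(\log n)$ scans takes $\mathcal O(\log P)$ time by parallel prefix summation. □

## C LIMITATIONS AND FUTURE WORK

The construction assumes a fixed grammar and hard attention, and its constants grow rapidly as $\varepsilon$ decreases. It does not lower the padding bounds that Anonymous (2026) obtains for deterministic and unambiguous languages. If $\omega=2$, the old and new general exponents both equal four, and the remaining gain is in the loop count.

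The tree system itself has $\Theta(n^4)$ slots. Every part of the parser other than the rectangular products fits in $\mathcal O(n^{4+\varepsilon})$ positions. We leave open whether this bound can be reached for the whole parser with $\mathcal O(\log n)$ loops.
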